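# NORMALIZATION SHRINKS THE RADIUS: OPTIMAL RATES FOR SCALE-INVARIANT OBJECTIVES THAT ARE CONVEX ON A CAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weight-normalized method NorSODA attains on the sphere the rates that are optimal in flat space. Are they also optimal on the sphere? We determine the high-dimensional minimax rate for scale-invariant objectives that are convex and $\nu$-Hölder co-coercive on a fixed cap of the unit $\ell_p$ or Schatten-$p$ sphere, $2\le p<\infty$, with a minimizer within distance $R\le1/16$ of its centre. Up to constants depending only on $p$, and below the trivial error bound, it is the NorSODA rate with one change: in the smoothness term, $R$ is replaced by $\min\{R,(\nu+1/\log n)^{1/p}\}$. The NorSODA rate is therefore optimal for each fixed $\nu>0$, even among randomized methods. At the Lipschitz endpoint $\nu=0$, the noiseless rate at fixed $R$ is $\Theta((n\log n)^{-1/p})$, which is below the Nemirovski–Yudin bound for flat space. For $p=2$ the same rate holds for Lipschitz geodesically convex functions on the cap.

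## 1 INTRODUCTION

Normalization layers make a loss invariant to rescaling of the weights, so training can be confined to a sphere. Anonymous (2027) showed that this is compatible with acceleration. Under star-convexity and Hölder co-coercivity along the iterates, their method NorSODA reaches error

$$O_{p,\nu}\Big(\frac{LR^{1+\nu}}{n^{\kappa}}+\frac{\sigma R}{n^{1/p}}\Big),\qquad \kappa:=\frac{1+(p+1)\nu}{p},\tag{1}$$

after $n$ stochastic gradients. They also observe that the initial distance $R$ can be bounded by the diameter of the sphere.

The rate (1) matches the lower bounds for convex functions on a vector space. Those bounds do not apply here, because their hard instances are not scale invariant. This leaves a question:

*How much of the sphere can a scale-invariant convex objective use to hide its minimizer?*

On the unit sphere, the answer is a region of radius

$$\hat R:=\min\{R,\alpha^{1/p}\},\qquad \alpha:=\nu+\frac1{\log(en)}.\tag{2}$$

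The classical hard instances have a long, almost level valley with steep walls. We show that on a sphere, a long valley must have shallow walls.

**Contributions** All results concern objectives that are convex on a fixed cap, with $R\le1/16$. The lower bounds require high dimension.

- We bound the gradient by a power of the linearized gap, with an exponent that grows with the distance to the solution. No smoothness is needed (Lemma 3.2).
- On the Euclidean sphere, weight-normalized steepest descent minimizes Lipschitz geodesically convex functions at rate $O(1/\sqrt{n\log n})$, improving on the known $O(1/\sqrt n)$. At fixed $R$ this is optimal (Theorem 4.1).
- For $2\le p<\infty$ and $0\le\nu\le1$, a localization phase replaces $R$ by $\hat R$ in the first term of (1), using only heavy-tailed stochastic gradients (Theorem 5.3).
- We prove a matching lower bound for randomized methods, uniformly in $\nu$ (Theorem 5.4).

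## 2 RELATED WORK

**Flat lower bounds** The rate $n^{-1/p}$ for Lipschitz convex functions is due to Nemirovski & Yudin (1983). Guzmán & Nemirovski (2015) treat Hölder smoothness by smoothing a maximum of affine functions, and Diakonikolas & Guzmán (2020) handle randomized methods with random sign vectors. We use both devices. The new part of our construction makes the instance scale invariant while keeping it convex on a cap.

**Curvature and complexity** In nonnegative curvature, the Riemannian subgradient method has rate $O(1/\sqrt n)$ (Bento et al., 2017). Criscitiello & Boumal (2023) transfer Euclidean bounds to very small balls and prove lower bounds in hyperbolic space. There, the subgradient rate was recently shown to be tight (Criscitiello, 2026; Wu et al., 2026), so negative curvature changes the constant but not the dependence on $n$. We show that on the sphere the dependence on $n$ changes. A qualitative relative of Lemma 3.2 appears in Criscitiello & Boumal (2023, Prop. 55): a $C^3$ geodesically convex function on hyperbolic space has zero gradient wherever its Hessian vanishes.

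**Fast rates and restarts** Curved feasible sets give fast rates when the gradient at the solution is nonzero (Tsuchiya & Ito, 2024). Our minimizers are unconstrained, and we assume no growth condition. Our halving schedule follows the restarts of Juditsky & Nesterov (2014) and the localization of Feldman et al. (2020). Normalizing a stochastic gradient by an independent copy appears in Yang et al. (2024).

## 3 PRELIMINARIES

Let $\mathcal X$ be $\mathbb R^d$ with the $\ell_p$ norm or $\mathbb R^{d\times d}$ with the Schatten-$p$ norm, where $2\le p<\infty$ and $q=p/(p-1)$. Write $\mathcal S$ for the unit sphere, $\mathbb B(c,r)$ for a closed ball, and $\mathsf N(x)=x/\|x\|$. Other sphere radii follow by rescaling. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending **only on $p$**.

Fix a starting point $x^\circ\in\mathcal S$ and define the caps

$$\mathcal C:=\mathsf N(\mathbb B(x^\circ,\tfrac18))\ \subset\ \mathcal U:=\mathsf N(\mathbb B(x^\circ,\tfrac14)).$$

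Let $\mathcal K$ be the convex cone generated by $\mathcal C$. Both caps are closed under normalized positive combinations. Since $\|\mathsf N(y)-c\|\le2\|y-c\|$ for $c\in\mathcal S$, they lie within distances $1/4$ and $1/2$ of $x^\circ$, respectively.

**Assumption 3.1** (Scale invariance). *The objective satisfies $f(ax)=f(x)$ for $a>0$ and $x\ne0$. It has a global minimizer $x^\star\in\mathcal S$, with value $f^\star$, such that $\|x^\star-x^\circ\|\le R\le1/16$.*

Scale invariance gives $\langle\nabla f(v),v\rangle=0$, so the Bregman divergence is $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u\rangle$.

**Assumption 3.2** (Convexity on the cap). *If $\nu\in(0,1]$, then $f$ is differentiable and, with $r_\nu=1+1/\nu$,*

$$D_f(u,v)\ge\tfrac1{r_\nu L^{1/\nu}}\|\nabla f(u)-\nabla f(v)\|_*^{r_\nu}\qquad\text{for all }u,v\in\mathcal U.$$

*If $\nu=0$, then $D_f(u,v)\ge0$ and $\|\nabla f(v)\|_*\le L$ for all $u,v\in\mathcal U$. In this case $\nabla f(v)$ may be a subgradient with $\langle\nabla f(v),v\rangle=0$.*

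**Assumption 3.3** (Oracle). *A query at $x\in\mathcal S$ returns a fresh sample $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|_*^q\le\sigma^q$.*

For $\nu>0$, these imply Assumptions 5.1–5.4 of Anonymous (2027) along every trajectory in $\mathcal U$, up to constant factors in the noise parameters. Some restriction to a cap is necessary. If a differentiable $f$ has $D_f\ge0$ on all of $\mathcal S$, then taking $v$ to be a maximizer shows that $f$ is constant.

**Example 3.1** (Normalized margin). Let $f(x)=-\min_i\langle a_i,x\rangle/\|x\|$, with all margins nonnegative on $\mathcal U$. Write $n_v$ for the gradient of the norm at $v$. If $i$ is active at $v$, then $D_f(u,v)\ge\langle a_i,v\rangle(1-\langle n_v,u\rangle)\ge0$. So Assumption 3.2 holds with $\nu=0$ and $L=2\max_i\|a_i\|_*$.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, for all $v,y_1,\dots,y_m\in\mathcal U$,*

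$$\|\nabla f(v)\|_*\le2L\|v-x^\star\|^\nu,\qquad f(v)-f^\star\le2L\|v-x^\star\|^{1+\nu},\qquad f\big(\textstyle\sum_ky_k\big)\le\frac1m\sum_kf(y_k).$$

The next lemma drives both upper bounds.

**Lemma 3.2** (Long valleys have shallow walls). *Suppose $f(\mathsf N(x+y))\le\frac12(f(x)+f(y))$ for all $x,y\in\mathcal U$. Let $u,v\in\mathcal C$ satisfy $\|u-v\|\ge\Delta>0$, $f(u)\le f(v)$, and $\sup_{\mathcal U}f\le f(v)+2$. Let $g$ satisfy $\langle g,v\rangle=0$ and $\langle g,x\rangle\le(f(x)-f(v))_+$ for all $x\in\mathcal U$. Then $\gamma:=-\langle g,u\rangle$ is nonnegative, and*

$$\|g\|_*\le100\,\gamma^{\vartheta},\qquad\vartheta:=\tfrac1p(\Delta/4)^p.$$

By Lemma 3.1, this applies to $g=\nabla f(v)$ when $L=1$.

> **Insight 3.1.** Moving halfway towards one end of a valley at least halves the excess loss. Normalization then pushes the point outwards, so its height above the valley shrinks by less than half. If we always move towards the farther end, this discrepancy compounds.

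**Limitations** We treat one parameter group, normalized in the norm of the problem. The improved upper bounds use convexity on a neighbourhood of the iterates, which is more than Anonymous (2027) assume. The gain is asymptotic and the constants are large, so we claim no practical speedup.

## 4 WARMUP: WEIGHT-NORMALIZED STEEPEST DESCENT

Take $p=2$ and exact subgradients $g^k$. Starting from $\bar x^0=x^\circ$, run

$$\bar x^{k+1}=\mathsf N\big(\bar x^k-\eta\,g^k/\|g^k\|\big),\tag{3}$$

stopping if $g^k=0$. This is the warm-up method of Anonymous (2027) with a constant step. On the Euclidean sphere, $\mathsf N(x+y)$ is the geodesic midpoint of $x$ and $y$. Assumption 3.2 therefore implies geodesic convexity, and this weaker property suffices.

**Theorem 4.1** (Lipschitz geodesically convex functions). *Let $p=2$. Let $f$ be geodesically convex and $L$-Lipschitz on $\mathcal U$, with a minimizer within distance $R\le1/16$ of $x^\circ$. Put $\hat R=\min\{R,(\log en)^{-1/2}\}$ and $\eta=\hat R/\sqrt n$. Then (3) satisfies*

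$$\min_{k<n}f(\bar x^k)-f^\star\lesssim L\hat R/\sqrt n.$$

*In sufficiently high dimension, every randomized method using $n$ function values and subgradients has expected error $\gtrsim L\hat R/\sqrt n$ on some such $f$.*

For fixed $L$ and $R$, the oracle complexity as $\varepsilon\to0$ is thus $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$. In Euclidean and hyperbolic space it is $\Theta(\varepsilon^{-2})$.

## 5 LOCALIZATION AND THE OPTIMAL RATE

With noise, and without function values, we cannot select the best iterate. We instead maintain a shrinking ball that contains a nearly optimal point. For $c\in\mathcal C$ and $0<r\le1/16$, define

$$Z(c,r):=\mathcal K\cap\mathbb B(c,r),\qquad V(c,r):=\min_{Z(c,r)}f.$$

Initially $V(x^\circ,R)=f^\star$.

### 5.1 METHOD

**Halving.** Given $(c,r,m)$, set $\eta=r^{p-1}m^{-1/q}$. For $k=1,\dots,m$, let

$$z^k=\operatorname*{arg\,min}_{z\in Z(c,r)}\Big\{\eta\sum_{i<k}\langle\hat g^i,z\rangle+\tfrac1p\|z-c\|^p\Big\},\qquad\bar x^k=\mathsf N(z^k),\qquad\hat g^k=\frac{g^k}{\sigma+\|\tilde g^k\|_*}.\tag{Halve}$$

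Here $g^k,\tilde g^k$ are independent oracle answers at $\bar x^k$, and $0/0=0$. The output is $c^+=\mathsf N(\sum_k\bar x^k)$.

**Final phase.** We use NorSODA, restricted to $\mathcal K$ and written in cumulative form. Let $a_k=k+1$, $A_k=\sum_{i\le k}a_i$, $A_{-1}=0$ and $g^{-1}=0$. For $k=0,\dots,m-1$, let

$$\begin{aligned}z^k&=\operatorname*{arg\,min}_{z\in\mathcal K}\Big\{\eta\Big\langle\sum_{i<k}a_ig^i+a_kg^{k-1},z\Big\rangle+\tfrac1p\|z-c\|^p\Big\},\\ \bar x^k&=\mathsf N(A_{k-1}\bar x^{k-1}+a_kz^k),\end{aligned}\tag{NorSODA}$$

where $g^k$ is an oracle answer at $\bar x^k$. Both routines query only points of $\mathcal C$.

### 5.2 UPPER BOUND

**Lemma 5.1** (Cost of halving). *Let $c_p=64^{-p}p^{-2}$. Under Assumptions 3.1–3.3,*

$$\mathbb E\,V(c^+,r/2)-V(c,r)\lesssim\frac r{m^{1/p}}\Big(\sigma+L\,m^{-c_pr^p}\Big).$$

**Lemma 5.2** (NorSODA, uniformly in $\nu$). *Suppose Assumptions 3.1–3.3 hold and $\|\nabla f(c)\|_*\le4Lr^\nu$. With the step size of Appendix C.2,*

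$$\mathbb Ef(\bar x^{m-1})-V(c,r)\lesssim Lr^{1+\nu}m^{-\kappa}+\sigma r\,m^{-1/p}.$$

Lemma 5.2 is essentially Theorem 5.4 of Anonymous (2027). We include a proof because we need a constraint, a nonstationary comparator, and constants independent of $\nu$. The gain comes from the factor $m^{-c_pr^p}$ in Lemma 5.1, which makes halving cheap until $r^p\asymp\alpha$.

**Theorem 5.3** (Localized NorSODA). *Let $2\le p<\infty$, $0\le\nu\le1$ and $n\ge1$, and define*

$$\mathcal E_n:=\min\Big\{LR^{1+\nu},\ \frac{L\hat R^{1+\nu}}{n^\kappa}+\frac{\sigma R}{n^{1/p}}\Big\}.$$

*There is a method which, given $(p,\nu,L,R,\sigma,n)$, makes at most $n$ oracle calls and returns $\hat x$ with $\mathbb Ef(\hat x)-f^\star\lesssim\mathcal E_n$ under Assumptions 3.1–3.3. This holds in every dimension and for every $x^\circ$.*

### 5.3 LOWER BOUND

Let $e_0$ be a coordinate vector, or a diagonal matrix unit in the Schatten case.

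**Theorem 5.4** (Optimality). *Let $2\le p<\infty$, $0\le\nu\le1$, $L>0$, $\sigma\ge0$, $0<R\le1/16$ and $n\ge1$. Take $x^\circ=e_0$ and $d\ge d_0$, where $d_0$ is polynomial in $n$ and $1/R$. For every randomized method making $n$ queries anywhere on $\mathcal S$, there are a continuously differentiable objective and an oracle satisfying Assumptions 3.1–3.3 such that*

$$\mathbb Ef(\hat x)-f^\star\gtrsim\mathcal E_n.$$

*The bound $\gtrsim L\hat R^{1+\nu}n^{-\kappa}$ holds even with exact function values and gradients.*

> **Insight 5.1.** For fixed $\nu>0$ we have $\hat R\ge\nu^{1/p}R$. So whenever (1) is below the trivial bound, only its constant can be improved. At $\nu=0$ and fixed $R$, its first term improves by a factor of order exactly $(\log n)^{1/p}$. The noise term keeps the full radius.

## 6 CONCLUSION

For objectives that are convex on a cap, scale invariance changes the minimax rate only by replacing $R$ with $\hat R$ in the smoothness term. We leave three cases open: many parameter groups, the endpoint $p=\infty$, and mismatched norms such as Frobenius normalization with spectral steps.

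## A CONVEXITY ON THE CAP

We use two standard facts about $\ell_p$ and Schatten-$p$ norms with $p\ge2$ (see Ball et al., 1994).

- **(F1)** Clarkson's inequality: $\|\frac{x+y}2\|^p+\|\frac{x-y}2\|^p\le\frac12(\|x\|^p+\|y\|^p)$. In particular, $\frac1p\|\cdot-c\|^p$ is $p$-uniformly convex, with a constant depending only on $p$.
- **(F2)** The function $\frac12\|\cdot\|^2$ has a $(p-1)$-Lipschitz gradient. Its co-coercivity gives $\|n_u-n_v\|_*^2\le2(p-1)(1-\langle n_v,u\rangle)$ for $u,v\in\mathcal S$.

In Appendices A–C we divide $f$ and $\sigma$ by $L$, so that $L=1$.

*Proof of Lemma 3.1.* For $\nu>0$, add Assumption 3.2 for $(u,v)$ and for $(v,u)$. This gives

$$\|\nabla f(u)-\nabla f(v)\|_*\le(r_\nu\|u-v\|/2)^\nu\le2\|u-v\|^\nu,$$

where we used $r_\nu\le2^{1/\nu}$. Since $\nabla f(x^\star)=0$, the first claim follows. For $\nu=0$ it is assumed. The second claim follows from $f(v)-f^\star\le\langle\nabla f(v),v-x^\star\rangle$.

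For the third, put $y=\mathsf N(\sum_ky_k)$. Then $\langle\nabla f(y),\sum_ky_k\rangle=0$, so $\sum_kf(y_k)-mf(y)=\sum_kD_f(y_k,y)\ge0$. □

*Proof of Lemma 3.2.* The hypothesis on $g$ at $x=u$ gives $\gamma\ge0$.

Choose a unit vector $h$ with $\langle g,h\rangle=\|g\|_*$, and let $x^0=\mathsf N(x^\circ+h/4)\in\mathcal U$. A positive multiple of $v$ lies within $1/8$ of $x^\circ$, so $\langle g,x^\circ\rangle\ge-\|g\|_*/8$. Hence $\langle g,x^0\rangle\ge\|g\|_*/10$.

Given $x^j\in\mathcal U$, choose $w\in\{u,v\}$ with $\|x^j-w\|\ge\Delta/2$. Set

$$x^{j+1}=(x^j+w)/t_j\in\mathcal U,\qquad t_j=\|x^j+w\|.$$

By (F1), $t_j\le2(1-(\Delta/4)^p)^{1/p}\le2^{1-\vartheta}$. By the triangle inequality, $t_j\ge2-\frac12-\frac14=\frac54$.

Put $\ell_j=\langle g,x^j\rangle+4\gamma$. Since $\langle g,w\rangle\ge-\gamma$,

$$t_j\ell_{j+1}\ge\langle g,x^j\rangle-\gamma+5\gamma=\ell_j.$$

Thus every $\ell_j$ is nonnegative, and $\ell_0\le2^{(1-\vartheta)j}\ell_j$.

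On the other hand, midpoint convexity and $f(w)\le f(v)$ give $f(x^j)-f(v)\le2^{1-j}$ by induction. So $\ell_j\le2^{1-j}+4\gamma$. Combining the two bounds,

$$\|g\|_*\le10\cdot2^{-\vartheta j}\,(2+4\cdot2^j\gamma)\qquad\text{for all }j\ge0.$$

If $0<\gamma\le1$, choose $j$ with $\gamma/2<2^{-j}\le\gamma$. If $\gamma=0$, let $j\to\infty$. If $\gamma>1$, use $\|g\|_*\le10\langle g,x^0\rangle\le20$. □

## B WEIGHT-NORMALIZED STEEPEST DESCENT

*Proof of Theorem 4.1.* A Riemannian subgradient $g$ at $v\in\mathcal C$ satisfies $\langle g,v\rangle=0$, $\|g\|\le1$, and

$$f(x)-f(v)\ge\tfrac\theta{\sin\theta}\langle g,x\rangle\qquad(x\in\mathcal U),$$

where $\theta<1$ is the angle between $x$ and $v$. As $1\le\theta/\sin\theta\le2$, Lemma 3.2 applies to $g$, and $-\langle g,x^\star\rangle\ge\frac12(f(v)-f^\star)$.

Suppose that $f(\bar x^k)-f^\star>2A\eta$ for all $k<n$, where $A\ge1$. Define

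$$\delta_k=\|\bar x^k-x^\star\|^2,\qquad\gamma_k=-\langle g^k,x^\star\rangle,\qquad\mu_k=\gamma_k/\|g^k\|.$$

If $\bar x^k\in\mathcal C$, then $\mu_k\ge\gamma_k\ge A\eta$. The argument of $\mathsf N$ in (3) has norm at least one, so $\mathsf N$ acts as the projection onto the unit ball. Therefore

$$\delta_{k+1}\le\delta_k-2\eta\mu_k+\eta^2\le\delta_k-\eta\mu_k.$$

By induction the iterates stay within $R$ of $x^\star$, and hence in $\mathcal C$.

Apply Lemma 3.2 with $u=x^\star$ and $\vartheta=\delta_k/32\le1/2$. Let $\ell=\log(en)/64$. Since $\eta\le(en)^{-1/2}$,

$$\mu_k\ge\frac{(A\eta)^{1-\vartheta}}{100}\ge\frac{\sqrt A}{100}\,\eta\,e^{\ell\delta_k}.$$

Convexity of the exponential now gives

$$e^{-\ell\delta_{k+1}}-e^{-\ell\delta_k}\ge\ell e^{-\ell\delta_k}(\delta_k-\delta_{k+1})\ge\ell\sqrt A\,\eta^2/100.$$

Summed over $k<n$, the left side is at most $1-e^{-\ell R^2}\le\min\{1,\ell R^2\}\le64\ell\hat R^2$. The right side sums to $\ell\sqrt A\hat R^2/100$. So $A\le6400^2$, which proves the upper bound.

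The lower bound is Theorem 5.4 with $p=2$ and $\nu=0$. Its instances are continuous and, by Lemma 3.1, geodesically midpoint convex on $\mathcal U$. They are therefore geodesically convex there. □

## C LOCALIZED NORSODA

### C.1 HALVING

*Proof of Lemma 5.1.* Let $u$ minimize $f$ over $Z(c,r)$, and put $\bar u=\mathsf N(u)$. Define

$$G_k=\|\nabla f(\bar x^k)\|_*,\quad\gamma_k=-\langle\nabla f(\bar x^k),\bar u\rangle,\quad\mu_k=\frac{\gamma_k}{2\sigma+G_k},\quad\bar\mu=\frac1m\sum_k\mu_k.$$

By convexity and the choice of $u$, we have $\gamma_k\ge f(\bar x^k)-f(u)\ge0$. Write $\mathbb E_k$ for expectation conditional on the samples drawn before step $k$.

**Step 1: the feedback.** Suppose $\sigma>0$ and let $w_k=1/(\sigma+\|\tilde g^k\|_*)$. The triangle inequality gives

$$w_k(\sigma+G_k)\le1+\|\tilde g^k-\nabla f(\bar x^k)\|_*/\sigma,$$

whose conditional $L^q$ norm is at most $2$. Also $\mathbb E_k\|g^k\|_*^q\le(\sigma+G_k)^q$, and Jensen's inequality gives $\mathbb E_kw_k\ge1/(2\sigma+G_k)$. Using independence, $\langle\nabla f(\bar x^k),z^k\rangle=0$ and $\|u\|\ge1/2$, we obtain

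$$\mathbb E_k\|\hat g^k\|_*^q\le2^q,\qquad\mathbb E_k\langle\hat g^k,z^k-u\rangle\ge\mu_k/2.\tag{4}$$

For $\sigma=0$, (4) is immediate.

**Step 2: the average margin is small.** Define $z^{m+1}$ by the same rule, and let $X_k=\langle\hat g^k,z^{k+1}-u\rangle$. The be-the-leader inequality gives $\sum_kX_k\le r^p/\eta$.

Adding the optimality conditions for $z^k$ and $z^{k+1}$ and using uniform convexity gives $\|z^k-z^{k+1}\|^{p-1}\lesssim\eta\|\hat g^k\|_*$. With (4), this yields $\mathbb E_kX_k\ge\mu_k/2-O_p(\eta^{q-1})$. Hence

$$m\bar\mu\lesssim\frac{r^p}\eta+m\eta^{q-1}+\Big|\sum_k(X_k-\mathbb E_kX_k)\Big|.$$

The first two terms both equal $rm^{1/q}$. For the third, note that $|X_k|\le2r\|\hat g^k\|_*$. Real martingale differences satisfy $\mathbb E|\sum_kd_k|^q\le2\sum_k\mathbb E|d_k|^q$ for $1\le q\le2$ (von Bahr & Esseen, 1965). We conclude that

$$(\mathbb E\bar\mu^q)^{1/q}\lesssim r\,m^{-1/p}.\tag{5}$$

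**Step 3: a good point near the new centre.** Call $k$ *kept* if $\|\bar x^k-\bar u\|\ge r/16$ and $\mu_k\le64\bar\mu$. Let $y_k=\bar x^k$ if $k$ is kept, and $y_k=\bar u$ otherwise.

At most $m/64$ indices have $\mu_k>64\bar\mu$, and $\|\bar x^k-\bar u\|\le4r$ for all $k$. Thus

$$\Big\|\frac1m\sum_k(\bar x^k-y_k)\Big\|\le\frac r{16}+\frac{4r}{64}=\frac r8.$$

Since $\|\frac1m\sum_k\bar x^k\|\ge1-2r\ge\frac12$, the point $\sum_ky_k/\|\sum_k\bar x^k\|$ belongs to $Z(c^+,r/2)$. By Lemma 3.1,

$$V(c^+,r/2)\le\frac1m\sum_kf(y_k)\le V(c,r)+\max_{k\text{ kept}}\gamma_k,$$

where an empty maximum is zero.

For kept $k$, Lemma 3.2 gives $G_k\le100\gamma_k^\vartheta$ with $\vartheta=(r/64)^p/p$. Hence $\gamma_k\le2\sigma\mu_k+100\mu_k\gamma_k^\vartheta$, and so

$$\gamma_k\le\max\{4\sigma\mu_k,(200\mu_k)^{1/(1-\vartheta)}\}\lesssim\sigma\bar\mu+\bar\mu^{1/(1-\vartheta)}.$$

Since $1+\vartheta\le1/(1-\vartheta)\le q$, (5) bounds the expectation of the right side by a constant times $\sigma rm^{-1/p}+(rm^{-1/p})^{1+\vartheta}$. Finally, $(rm^{-1/p})^\vartheta\le m^{-c_pr^p}$. □

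### C.2 THE FINAL PHASE

*Proof of Lemma 5.2.* Choose

$$\tau=\sigma+2(rm^{-1-1/p})^\nu,\qquad\eta=\frac{c_0\,r^{p-1}}{\tau\,m^{1+1/q}},$$

where $c_0>0$ is small and depends only on $p$. Let $\bar u$ be as in Appendix C.1, so that $\|\bar u-c\|\le2r$.

The gradient at $\bar x^k$ annihilates $A_{k-1}\bar x^{k-1}+a_kz^k$. Expanding the Bregman divergences gives the online-to-batch identity of Anonymous (2027):

$$\begin{aligned}&A_k(f(\bar x^k)-f(\bar u))-A_{k-1}(f(\bar x^{k-1})-f(\bar u))\\&\qquad=a_k\langle\nabla f(\bar x^k),z^k-\bar u\rangle-A_{k-1}D_f(\bar x^{k-1},\bar x^k)-a_kD_f(\bar u,\bar x^k).\end{aligned}$$

The $z^k$ are the iterates of optimistic dual averaging with $h=\frac1p\|\cdot-c\|^p+\iota_{\mathcal K}$. For any $h$ that is $p$-uniformly convex with constant $\mu_h$, they satisfy

$$\sum_ka_k\langle g^k,z^k-\bar u\rangle\le\frac{h(\bar u)-\inf h}\eta+\frac{\eta^{q-1}}{q\mu_h^{q-1}}\sum_ka_k^q\|g^k-g^{k-1}\|_*^q$$

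(Pethick, 2026; restated as Lemma D.1 of Anonymous, 2027).

Put $s_0=\|\nabla f(c)\|_*$ and $s_k=\|\nabla f(\bar x^k)-\nabla f(\bar x^{k-1})\|_*$. Summing the identity and taking expectations gives, for some $C=C(p)$,

$$A_{m-1}\mathbb E[f(\bar x^{m-1})-f(\bar u)]\le\frac{(2r)^p}\eta+C\eta^{q-1}\sum_{k\ge0}a_k^q(\sigma^q+\mathbb Es_k^q)-\sum_{k\ge1}A_{k-1}\mathbb ED_f(\bar x^{k-1},\bar x^k).\tag{6}$$

Since $\nu(1+1/p)\le1+1/q$, the hypothesis $s_0\le4r^\nu$ gives $s_0^q\lesssim m^{q+1}\tau^q$. If $\nu=0$, then $s_k\le\tau$ for all $k$.

If $\nu>0$, then $r_\nu\ge2\ge q$ and $a_k\le m$. Splitting according to whether $a_ks_k\le m\tau$ gives

$$a_k^qs_k^q\le m^q\tau^q+m^{q-2}\tau^{q-r_\nu}a_k^2s_k^{r_\nu}.$$

The resulting coefficient of $a_k^2s_k^{r_\nu}$ in (6) is

$$Cc_0^{q-1}\,rm^{-1-1/p}\,\tau^{-1/\nu}\le Cc_0^{q-1}2^{-1/\nu}\le\frac{Cc_0^{q-1}}{r_\nu}.$$

For $k\ge1$ we have $A_{k-1}D_f(\bar x^{k-1},\bar x^k)\ge a_k^2s_k^{r_\nu}/(4r_\nu)$. This absorbs these terms once $Cc_0^{q-1}\le1/4$.

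In both cases the right side of (6) is $\lesssim r^p/\eta+\eta^{q-1}m^{q+1}\tau^q\asymp r\tau m^{2-1/p}$. Divide by $A_{m-1}\ge m^2/2$. □

### C.3 THE SCHEDULE

*Proof of Theorem 5.3.* Returning $x^\circ$ gives error at most $2R^{1+\nu}$. It remains to attain the second expression in $\mathcal E_n$.

Let $r_j=2^{-j}R$, and let $J\ge0$ be the least integer with $c_pr_J^p\le24\alpha$. Then $r_J\asymp\hat R$. Starting from $x^\circ$, run (Halve) for $j=0,\dots,J-1$ with radius $r_j$ and

$$m_j=\big\lceil\tfrac n{32}(2^{-j}+2^{j-J})\big\rceil.$$

Then run (NorSODA) from the last centre, with radius $r_J$ and $m=\lceil n/2\rceil$.

If $J=0$, the claim follows from Lemmas 3.1 and 5.2. Suppose $J\ge1$. Then $24\alpha/c_p<r_{J-1}^p\le2^{-J}$, so $\log(en)\ge24\cdot2^J/c_p$. It follows that $2J\le n/4$ and $m_j\ge\sqrt n$. The halving stages use at most $3n/16+2J\le n/2$ oracle calls.

The noise costs in Lemma 5.1 sum to

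$$\sigma\sum_jr_jm_j^{-1/p}\lesssim\sigma Rn^{-1/p}\sum_j2^{-j/q}\lesssim\sigma Rn^{-1/p}.$$

For the remaining costs, write $i=J-j\ge1$. Then $c_pr_j^p\ge24\alpha\,2^{i-1}\ge24\alpha i$, so

$$m_j^{-c_pr_j^p}\le n^{-12\alpha i}\le n^{-2\nu}e^{-6i}.$$

Also $r_jm_j^{-1/p}\lesssim4^ir_Jn^{-1/p}$. Since $\kappa\le1/p+2\nu$, these costs sum to $O_p(r_Jn^{-\kappa})$.

Finally, $r_J\ge\alpha^{1/p}\ge\nu^{1/p}$, so $r_J^\nu\ge1/2$. This gives $r_J\le2r_J^{1+\nu}$. It also verifies the hypothesis $\|\nabla f(c)\|_*\le2\le4r_J^\nu$ of Lemma 5.2. Apply the lemmas conditionally on the preceding stages and telescope from $V(x^\circ,R)=f^\star$. □

## D LOWER BOUNDS

Below, $x_j$ denotes a coordinate or a diagonal entry. In both cases $\sum_j|x_j|^p\le\|x\|^p$. On $\mathcal U$ we have $1/2\le x_0\le1$.

### D.1 FROM CONVEX TO SCALE INVARIANT

**Lemma D.1.** *Let $\Psi$ be convex and continuously differentiable on $\mathbb B(0,2)$. Suppose that there $0\le\Psi\le A$, $\|\nabla\Psi\|_*\le A$, and $\|\nabla\Psi(x)-\nabla\Psi(y)\|_*\le A\|x-y\|^\nu$. Suppose also that*

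$$\langle\nabla\Psi(v),v\rangle\le0\qquad(v\in\mathcal U).\tag{7}$$

*Then $f=(\Psi+\Psi^2)\circ\mathsf N$ satisfies Assumption 3.2 with a constant depending only on $p$ and $A$. Moreover, $\|\nabla f\|_*\le2(1+2A)\|\nabla\Psi\|_*$ on $\mathcal S$.*

*Proof.* In this proof constants may depend on $A$. The function $\Phi=\Psi+\Psi^2$ satisfies the same hypotheses with a larger constant, and

$$D_\Phi(u,v)=(1+2\Psi(v))D_\Psi(u,v)+(\Psi(u)-\Psi(v))^2\gtrsim(\Phi(u)-\Phi(v))^2.\tag{8}$$

Put $\pi_v=-\langle\nabla\Phi(v),v\rangle$. On $\mathcal S$, the chain rule gives $\nabla f(v)=\nabla\Phi(v)+\pi_vn_v$, which proves the gradient bound. For $u,v\in\mathcal U$,

$$E:=D_f(u,v)=D_\Phi(u,v)+\pi_v(1-\langle n_v,u\rangle).$$

Both terms are nonnegative, and $E\lesssim1$. This settles $\nu=0$.

Let $\nu>0$ and $\delta=\|\nabla\Phi(u)-\nabla\Phi(v)\|_*$. Choose a unit vector $h$ with $\langle\nabla\Phi(u)-\nabla\Phi(v),h\rangle=-\delta$. For $0<t\le1$,

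$$0\le D_\Phi(u+th,v)\le E-t\delta+O(t^{1+\nu}).$$

Taking $t=\min\{1,E^{1/(1+\nu)}\}$, or $t\to0$ if $E=0$, gives $\delta\lesssim E^{1/r_\nu}$. By (8),

$$|\pi_u-\pi_v|\le\delta+|\langle\nabla\Phi(v),u-v\rangle|\le\delta+|\Phi(u)-\Phi(v)|+E\lesssim\delta+\sqrt E.$$

By (F2), $\pi_v\|n_u-n_v\|_*\lesssim\sqrt E$. Since $r_\nu\ge2$ and $E\lesssim1$, these bounds give $\|\nabla f(u)-\nabla f(v)\|_*\le C'E^{1/r_\nu}$ for some $C'=C'(p,A)\ge1$. Assumption 3.2 follows with constant $C'^2$. □

### D.2 THE SHAPE OF THE WALLS

The following function will enforce (7) while leaving a level valley. For $\beta\in(0,1]$ and $P=1+1/\beta$, define

$$\Gamma(t,y)=\max\Big\{st+\lambda y-\tfrac1P(s^P+\lambda^P):\ s\ge0,\ \lambda\ge s^P\Big\}.$$

The maximizer $(s,\lambda)$ exists and is unique. So $\Gamma$ is convex and continuously differentiable, with gradient $(s,\lambda)$. It is nonnegative and nondecreasing in each argument.

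**Lemma D.2.**

1. *The maximizers at $(t,y)$ and $(t',y')$ satisfy $\max\{|s-s'|,|\lambda-\lambda'|\}\le(|t-t'|+|y-y'|)^\beta$.*
2. *If $t\ge0$, then $s\le t^\beta$. If $y\le0$, then $\Gamma(0,y)=0$.*
3. *If $0\le t\le1/2$ and $y\ge-\beta$, then $st\le4\lambda$ and $\Gamma(t,y)\ge t^{1+\beta}/8$.*

*Proof.* (1) Add the two optimality conditions, and use $|a^{1/\beta}-b^{1/\beta}|\ge|a-b|^{1/\beta}$ for $a,b\ge0$. This gives

$$|s-s'|^P+|\lambda-\lambda'|^P\le|t-t'||s-s'|+|y-y'||\lambda-\lambda'|,$$

which implies the claim.

(2) A positive $s$ can be decreased without losing feasibility, so $t-s^{1/\beta}\ge0$. The second claim is immediate.

(3) We may assume $s>0$. If $\lambda>s^P$, then $t=s^{1/\beta}$ and $st=s^P\le\lambda$. Otherwise $\lambda=s^P\le t^{1+\beta}\le1/2$. Differentiating along the feasible curve $(as,a^P\lambda)$ at $a=1$ gives

$$st=\lambda(-Py+1+P\lambda^{1/\beta})\le4\lambda,$$

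because $P\beta\le2$ and $P\le2^{1/\beta}$.

For the value bound, test $s=t^\beta/4$ and $\lambda=s^P\le st/4$. The objective is then at least $st-2\lambda\ge st/2$. □

### D.3 THE SMOOTHNESS TERM

Set

$$T=n+1,\quad\Lambda=16T,\quad b=\frac{\hat R}{4T^{1/p}},\quad\chi=\tfrac16\Lambda^{-\nu/(1+\nu)},\quad\beta=\max\{\nu,\hat R^p\}.$$

Take $T$ disjoint blocks $I_i$ of nonzero indices, each of size $D=\lceil2(\Lambda/b)^2\log(4T^2)\rceil$. Thus $d_0=1+TD$. With independent uniform signs $\theta_j$, let $\phi_i=D^{-1/q}\sum_{j\in I_i}\theta_je_j$, so that $\|\phi_i\|_*=1$. For $1\le k\le T$, define

$$\begin{aligned}M_k(x)&=\max\Big\{0,\ \max_{i\le k}\big(1-\tfrac i{2T}\big)\big(\langle\phi_i,x\rangle+b\big)\Big\},\\Q_k(x)&=\min_h\big(M_k(x-h)^2+\Lambda\|h\|^2\big)^{1/2},\\\Psi_k(x)&=\Gamma\big(\chi Q_k(x),\ 8(1-x_0)-\beta\big).\end{aligned}$$

Let $f_k=c_1L(\Psi_k+\Psi_k^2)\circ\mathsf N$, where $c_1>0$ is small and depends only on $p$. The hard instance is $f_T$. We omit the index $k$ in Steps 1 and 2.

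**Step 1: smoothing.** The functions $M$ and $Q$ are convex and $1$-Lipschitz. A minimizing $h$ satisfies $\Lambda\|h\|^2\le M(x)^2-M(x-h)^2\le2M(x)\|h\|$. Therefore

$$\|h\|\le\frac{M(x)}{8T},\qquad\tfrac78M\le Q\le M.\tag{9}$$

The convex function $Q^2$ is an infimal convolution with $\Lambda\|\cdot\|^2$. By (F2), its gradient is $2(p-1)\Lambda$-Lipschitz. Hence, where $Q(x),Q(x')>0$,

$$\|\nabla Q(x)-\nabla Q(x')\|_*\le\min\Big\{2,\frac{p\Lambda\|x-x'\|}{Q(x)}\Big\}.\tag{10}$$

Since $b\ge0$, we have $M(ax)\le aM(x)$, and so $Q(ax)\le aQ(x)$, for $a\ge1$. Thus $\langle\nabla Q(x),x\rangle\le Q(x)$ where $Q>0$.

**Step 2: the assumptions hold.** The function $\Psi$ is convex, because $\Gamma$ is convex and nondecreasing. Write $t=\chi Q(x)$, which is at most $1/2$ on $\mathbb B(0,2)$. We have

$$\nabla\Psi=\chi s\nabla Q-8\lambda e_0.$$

Where $Q=0$, the first term is read as zero. This is valid because $s=0$ there and $Q$ is Lipschitz.

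On $\mathbb B(0,2)$, Lemma D.2(1) and $\beta\ge\nu$ show that $s$ and $\lambda$ are bounded and $\nu$-Hölder, with absolute constants. By $s\le t^\nu$ and (10), whenever $0<Q(x)\le Q(x')$,

$$\chi s(x)\|\nabla Q(x)-\nabla Q(x')\|_*\le2\chi^{1+\nu}(p\Lambda)^\nu\|x-x'\|^\nu\lesssim\|x-x'\|^\nu.$$

So $\Psi$ satisfies the bounds in Lemma D.1 with $A=A(p)$. On $\mathcal U$, Lemma D.2(3) gives

$$\langle\nabla\Psi(x),x\rangle\le st-8\lambda x_0\le0,$$

which is (7). Hence $f_T$ satisfies Assumption 3.2 for small $c_1$.

Define $x^\star$ by $x^\star_j=-bD^{-1/p}\theta_j$ on the blocks, $x_0^\star=(1-(\hat R/4)^p)^{1/p}$, and zeros elsewhere. Then $x^\star\in\mathcal S$ and $\|x^\star-e_0\|\le\hat R/2$. Moreover, $M_T(x^\star)=0$ and $8(1-x_0^\star)\le8(\hat R/4)^p\le\beta$. So $f_T(x^\star)=0=\min f_T$, and Assumption 3.1 holds.

**Step 3: each query reveals one block.** Suppose that

$$|\langle\phi_i,x\rangle|<b/\Lambda\qquad\text{for all }i\ge k.\tag{11}$$

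At $x$, each affine piece with $i>k$ is at most

$$\Big(1-\frac1{2T}\Big)\frac{1+1/\Lambda}{1-1/\Lambda}M_k(x)\le\Big(1-\frac1{4T}\Big)M_k(x).$$

Let $h$ attain $Q_k(x)$. By (9), at $x-h$ each such piece is at most $M_k(x)-\|h\|\le M_k(x-h)$. Hence $Q_T(x)\le Q_k(x)$, and the reverse inequality always holds. Condition (11) is open, so $f_T$ and $f_k$ have the same value and gradient at every $x\in\mathcal S$ satisfying it.

Fix the method's random seed, and treat its normalized output as query number $T$. Consider the run in which query $k$, at the point $x^k$, is answered using $f_k$. Then $x^k$ is independent of $\phi_k,\dots,\phi_T$. Hölder's inequality gives $D^{-2/q}\sum_{j\in I_i}(x_j^k)^2\le1/D$. By Hoeffding's inequality and a union bound, (11) fails at some $x^k$ with probability at most

$$2T^2\exp\big(-Db^2/(2\Lambda^2)\big)\le\tfrac12.$$

Otherwise, by induction, this run coincides with the run on $f_T$. In that case (9) and (11) give $Q_T(x^T)\ge b/4$.

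**Step 4: the error.** On this event, Lemma D.2(3) gives $f_T(x^T)\gtrsim Lt_0^{1+\beta}$, where

$$t_0=\chi b/4\asymp\hat R\,T^{-1/p-\nu/(1+\nu)}.$$

We have $t_0^{1+\nu}\asymp\hat R^{1+\nu}n^{-\kappa}$. By (2), $0\le\beta-\nu\le\min\{\hat R^p,1/\log(en)\}$, so

$$t_0^{\beta-\nu}\gtrsim\hat R^{\hat R^p}\,T^{-1/\log(en)}\gtrsim1.$$

Averaging over the seed and the signs, some fixed choice of signs has expected error $\gtrsim L\hat R^{1+\nu}n^{-\kappa}$, with exact values and gradients.

### D.4 THE NOISE TERM

We use the classical oracle that is rarely informative (Nemirovski & Yudin, 1983). Let $r=R/4$. Let $\psi$ vanish on $(-\infty,0]$ and have derivative $\min\{t/r,1\}$ for $t>0$. Define

$$\Xi_\pm(x)=\psi(r\mp x_1)+2(1-x_0),\qquad\Psi_\pm=R^\nu(2+\Xi_\pm).$$

These functions satisfy the bounds in Lemma D.1 with an absolute constant. They satisfy (7) because $|x_1|-2x_0\le0$ on $\mathcal U$.

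The point of $\mathcal S$ with $x_1=\pm r$ and $x_0=(1-r^p)^{1/p}$ has $\Xi_\pm\le2r^p$. So every minimizer $x$ on $\mathcal S$ has $1-x_0\le r^p$. By (F1),

$$\|(x-e_0)/2\|^p\le1-(1-r^p/2)^p\le pr^p/2,$$

and hence $\|x-e_0\|\le R$. At every point of $\mathcal S$, at least one of $\Xi_+,\Xi_-$ is at least $\psi(r)=r/2$. That function exceeds its minimum there by at least $r/4$.

Take $f_\pm=a(\Psi_\pm+\Psi_\pm^2)\circ\mathsf N$ with $a=c_2\min\{L,\sigma R^{-\nu}n^{-1/p}\}$. The oracle returns $2n\nabla f_\pm(x)$ with probability $1/(2n)$, and zero otherwise. It is unbiased, and its noise has $L^q$ norm at most

$$2(2n)^{1/p}\|\nabla f_\pm(x)\|_*\lesssim n^{1/p}aR^\nu.$$

So Assumptions 3.1–3.3 hold for small $c_2=c_2(p)$.

With probability at least $1/2$, all $n$ calls take the zero branch, and the output is then independent of the sign. For one of the two signs, the expected error is therefore

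$$\gtrsim aR^{1+\nu}\asymp\min\{LR^{1+\nu},\sigma Rn^{-1/p}\}.$$

The larger of this bound and the bound of Appendix D.3 is $\gtrsim\mathcal E_n$. This proves Theorem 5.4. □
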